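# A sharp lower bound for finding the nearest equilibrium by extrapolation steps alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the hybrid method without extrapolation step can be simplified further. Its optimization program depends on two points: the point where the bifunction is frozen and the proximal centre. We consider all methods, possibly randomized, that access the bifunction only through programs in which both are the same feasible point and the step size is at least $\lambda$. Put $\sigma=2\lambda\sqrt{c_1c_2}$, where $c_1,c_2$ are the Lipschitz-type constants. To approximate the solution nearest to the starting point with any fixed relative error below $\sigma/\sqrt{1+\sigma^2}$, such a method needs exponentially many programs in the dimension. This holds for every $\lambda>0$, on affine monotone variational inequalities which satisfy an error bound and whose nearest solution is found by one extragradient iteration. The constant is sharp for monotone bifunctions when $\lambda(c_1-c_2)<1$. In that case we give an algorithm which attains it asymptotically, with a dimension-free rate under the error bound.

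## 1. Introduction

The equilibrium problem (EP) [3] contains variational inequalities, convex programs and Nash games as special cases. Korpelevich's extragradient method [10], extended to EPs in [16], solves two strongly convex programs per iteration. Combined with a hybrid projection step, it converges in norm to the solution nearest to the starting point [17].

The first program, the extrapolation step, freezes the bifunction at the proximal centre. The second freezes it at another point. Following Malitsky and Semenov [11], Hieu [7] showed that the first program can be deleted. His method solves one program of the second kind per iteration, with a constant step size, and still finds the nearest solution.

The number of programs per iteration is then minimal, but the remaining program still involves two points. It is natural to try to merge them. The method would then need only the proximal mapping of the auxiliary problem principle [13], which for a variational inequality is the projected gradient map. We determine what this would cost.

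Let $d$ be the distance from the starting point to the solution set, and put

$$L=2\sqrt{c_1c_2},\qquad \sigma=\lambda L,\qquad \rho=\sqrt{1+\sigma^2}. \tag{1}$$

Suppose that the two points are merged and that all steps are at least $\lambda$.

- **Lower bound (Theorem 4.3).** Without exponentially many programs, no method locates the nearest solution within $(\sigma/\rho-\epsilon)d$. Nor can it find an accurate solution within $(\rho-\epsilon)d$ of the starting point. The hard problems satisfy all assumptions of [7].
- **Sharpness (Theorem 5.3).** For monotone bifunctions and $\lambda(c_1-c_2)<1$, both constants are attained asymptotically. This range contains the range $\lambda<1/(2(c_1+c_2))$ of [7], and it contains every $\lambda>0$ when $c_1=c_2$.

Section 2 defines the class of methods and discusses earlier work. Section 3 contains preliminary lemmas. Sections 4 and 5 prove the two theorems, and Section 6 gives their consequences.

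## 2. Algorithms and related works

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:C\times C\to\mathbb R$. The EP asks for a point of

$$\Omega=\{x^*\in C: f(x^*,y)\ge0\ \ \forall y\in C\}.$$

We assume $\Omega\neq\emptyset$. For a starting point $x_0\in C$, write $x^\dagger=P_\Omega(x_0)$ and $d=\|x_0-x^\dagger\|$. For $w\in C$ and $x\in H$, define

$$\Phi_\lambda(w,x)=\operatorname*{argmin}_{y\in C}\Big\{\lambda f(w,y)+\tfrac12\|y-x\|^2\Big\},\qquad T_\lambda(w)=\Phi_\lambda(w,w).$$

If $f(x,y)=\langle A(x),y-x\rangle$, then $\Phi_\lambda(w,x)=P_C(x-\lambda A(w))$.

An extragradient iteration computes $y_n=T_\lambda(x_n)$ and then $\Phi_\lambda(y_n,x_n)$. The method of [7] is

$$y_{n+1}=\Phi_\lambda(y_n,x_n),\qquad x_{n+1}=P_{C_n\cap Q_n}(x_0),$$

with explicit half-spaces $C_n,Q_n$. It keeps $\|x_n-x_0\|\le d$ and converges to $x^\dagger$. Two small repairs are needed in [7]: the constants $c_1,c_2$ are interchanged in the definition of $\epsilon_n$, and the first cut should be skipped because $y_1$ is not the output of a program. Our proofs do not use that convergence theorem.

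**Definition 2.1.** A *diagonal method with $N$ calls and steps at least $\lambda$* knows $H,C,x_0,c_1,c_2$. It adaptively chooses $N$ pairs $(x,\lambda')\in C\times[\lambda,\infty)$ and receives $T_{\lambda'}(x)$ for each. It then outputs a point $\hat x\in C$. It has no other access to $f$, but it may use randomness and any other computation, including projections onto $C$.

If $A$ is cocoercive and $\lambda$ is small, then $T_\lambda$ is nonexpansive, and Halpern's iteration is a diagonal method converging to $x^\dagger$ [6, 18]. For monotone operators, iterative regularization reaches $x^\dagger$ with steps tending to zero [1]. A recent analysis of the regularized forward step for monotone equations is given in [4]. When there are no constraints, $T_\lambda(x)$ reveals $A(x)$, so the obstruction found below does not arise for such equations.

The closest work is that of Muu and Le [14]. They show that $T_\lambda$ is $\sqrt{1+\lambda^2L^2}$-Lipschitz for monotone $L$-Lipschitz mixed variational inequalities, and that it need not be nonexpansive. They also ask for a nearly nonexpansive mapping built from one program in the pseudomonotone case. Our results show that the same number $\rho$ limits every diagonal method.

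Approximate fixed points of mildly expansive maps are studied in [5], and exponential lower bounds for general Lipschitz maps go back to [8]. Those results concern finding some fixed point. In our examples the call $T_\lambda(x_0)$ already returns one, and the whole difficulty is to select the nearest. We know of no earlier lower bound for this selection problem with access to $T_\lambda$.

Several tools are borrowed. Hiding a direction from an algorithm is a classical device [15]. Our algorithm combines Mann's mean values [12] and Halpern's anchor [6] with the weights of a fractional difference. Summing monotonicity inequalities against a symmetric kernel is in the spirit of Zames and Falb [19]. Lemma 3.3(iii) is due to Kato [9].

## 3. Preliminaries

The bifunction $f$ is *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$. It is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$. The assumptions of [7] are:

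- **(A1)** $f$ is pseudomonotone and $f(x,x)=0$ on $C$.
- **(A2)** There are $c_1,c_2>0$ with $f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2$ on $C$.
- **(A3)** $f$ is weakly continuous on $C\times C$.
- **(A4)** Each $f(x,\cdot)$ is convex and subdifferentiable on $C$.

We also use the following error bound, with a constant $\mu>0$:

- **(EB)** $f(P_\Omega y,y)\ge\mu\operatorname{dist}(y,\Omega)^2$ for all $y\in C$.

Under (A4), each $f(x,\cdot)$ is weakly lower semicontinuous. The point $y=T_\lambda(x)$ exists and satisfies

$$\lambda f(x,z)-\lambda f(x,y)\ge\langle x-y,z-y\rangle\qquad\forall z\in C. \tag{2}$$

**Lemma 3.1.** *Under (A1), (A2) and (A4), $\Omega=\{p\in C:f(z,p)\le0\ \forall z\in C\}$. In particular, $\Omega$ is closed and convex.*

*Proof.* One inclusion is pseudomonotonicity. Let $p$ belong to the right-hand set, let $y\in C$, and put $p_t=p+t(y-p)$ for $0<t\le1$. Then

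$$0=f(p_t,p_t)\le f(p_t,p)+f(p,p_t)+(c_1+c_2)t^2\|y-p\|^2\le tf(p,y)+(c_1+c_2)t^2\|y-p\|^2.$$

Divide by $t$ and let $t\to0$. ∎

**Lemma 3.2** ([2, Lemma 2.2]). *Let $v$ be uniform on the unit sphere of an $m$-dimensional subspace of $H$. For $x\in H$ and $0<\delta<1$,*

$$\Pr\big(\langle x,v\rangle>\delta\|x\|\big)\le\exp(-m\delta^2/2).$$

Fix $N\ge1$ and $0<\gamma\le1/4$. Let $S$ be the $N\times N$ lower shift matrix, and put

$$\omega_k=\frac\gamma k\prod_{j=1}^{k-1}\Big(1-\frac\gamma j\Big),\qquad B=\sum_{k\ge1}\omega_kS^k,\qquad G=I-B=(I-S)^\gamma,$$

$$R=\tfrac12(G+G^T),\qquad J=\tfrac12(G-G^T),\qquad \tau=\tan(\pi\gamma/2)<1.$$

These matrices act on $H^N$, which we equip with the Hilbert norm $|\xi|^2=\frac1N\sum_n\|\xi_n\|^2$.

**Lemma 3.3.**

1. *$B$ is entrywise nonnegative, with row and column sums less than $1$. Hence $\langle G\xi,\xi\rangle\ge0$.*
2. *For a constant sequence $\mathbf a=(a,\dots,a)$, each of $|G\mathbf a|$, $|G^T\mathbf a|$, $|R\mathbf a|$ is at most $\sqrt2N^{-\gamma}\|a\|$.*
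3. *$|J\xi|\le\tau|R\xi|$, and hence $|J\xi|\le\frac{\tau}{1-\tau}|G\xi|$.*

*Proof.* We have

$$1-\sum_{k<n}\omega_k=\prod_{j<n}(1-\gamma/j)\in(0,n^{-\gamma}].$$

This gives (i), since the sums bound the operator norm of $B$. It also gives (ii), since $\frac1N\sum_{n\le N}n^{-2\gamma}\le2N^{-2\gamma}$.

For (iii) we reproduce Kato's argument. Working coordinatewise, it suffices to treat $\xi\in\mathbb C^N$. Put $D=I-S$ and define $D^\zeta$, $\zeta\in\mathbb C$, by the finite binomial series. The argument for (i) shows that $\operatorname{Re}\langle D^t\xi,\xi\rangle>0$ for $\xi\ne0$ and $0\le t<1$. Taking inverses extends this to $|t|<1$.

Let $R_\zeta=\frac12(D^\zeta+(D^T)^\zeta)$ and $J_\zeta=\frac12(D^\zeta-(D^T)^\zeta)$. On the strip $|\operatorname{Re}\zeta|<1/2$,

$$|R_\zeta\xi|^2-|J_\zeta\xi|^2=\operatorname{Re}\langle D^{\zeta+\bar\zeta}\xi,\xi\rangle>0\qquad(\xi\ne0).$$

Thus $J_\zeta R_\zeta^{-1}$ is holomorphic on the strip, has norm at most $1$, and vanishes at $0$. The map $\zeta\mapsto\tan(\pi\zeta/2)$ sends the strip conformally onto the unit disc, so Schwarz's lemma gives $\|JR^{-1}\|\le\tau$. The last inequality follows from $R=G-J$. ∎

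## 4. The lower bound

Fix $\lambda,c_1,c_2>0$ and use the notation (1). Choose $\psi$ with $0<\psi<\chi:=\arctan\sigma$, and set

$$\delta=\tfrac12\sin\psi\,\sin(\chi-\psi),\qquad \mu\ge\frac{2(L+1/\lambda)}{\delta},\qquad M=L+2\mu\cot\psi. \tag{3}$$

Let $e$ be a unit vector, $x_0=e$, and

$$C=\{x\in H:\ \langle x,e\rangle\ge\|x\|\sin\psi,\ \ \|x\|\le1\}.$$

For a unit vector $v\perp e$, define the orthonormal pair

$$s=e\sin\psi+v\cos\psi,\qquad r=e\cos\psi-v\sin\psi,$$

and put

$$A_v(x)=\big(M-L\langle x,s\rangle\big)r+L\langle x,r\rangle s,\qquad f_v(x,y)=\langle A_v(x),y-x\rangle.$$

The set $C$ does not depend on $v$. We shall see that the solutions form a segment on its boundary, and that the skew part of $A_v$ sends almost every diagonal step back to the apex $0$.

**Lemma 4.1.** *The bifunction $f_v$ is monotone and satisfies (A1)–(A4) and (EB). Moreover,*

$$\Omega=\{ts:0\le t\le1\},\qquad x^\dagger=s\sin\psi,\qquad d=\cos\psi.$$

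*Proof.* The operator $A_v$ is affine. Its linear part is skew, of rank two and of norm $L$. This gives monotonicity, (A1), (A3) and (A4). Condition (A2) follows from

$$f_v(x,z)-f_v(x,y)-f_v(y,z)=\langle A_v(x)-A_v(y),z-y\rangle\le2\sqrt{c_1c_2}\,\|x-y\|\|y-z\|.$$

Since $e=s\sin\psi+r\cos\psi$, every $y\in C$ satisfies

$$\langle y,r\rangle\ge\tan\psi\,\big(\|y\|-\langle y,s\rangle\big)\ge\tfrac12\tan\psi\,\big\|y-\|y\|s\big\|^2. \tag{4}$$

Therefore, for $0\le t\le1$,

$$f_v(ts,y)=(M-Lt)\langle y,r\rangle\ge\mu\big\|y-\|y\|s\big\|^2. \tag{5}$$

So each $ts$ is a solution. Conversely, a solution $y$ has $0\le f_v(y,0)=-M\langle y,r\rangle$, and (4) forces $y=\|y\|s$. Now (5) gives (EB), and projecting $e$ onto the segment gives $x^\dagger$ and $d$. ∎

**Lemma 4.2.** *If $x\in C$ and $\langle x,v\rangle\le\delta\|x\|$, then $T_{\lambda'}(x)=0$ for every $\lambda'\ge\lambda$.*

*Proof.* It suffices to show that $\langle x-\lambda'A_v(x),y\rangle\le0$ for every unit vector $y\in C$. Put

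$$\chi'=\arctan(\lambda'L)\in[\chi,\pi/2),\qquad u=x-\lambda'L\langle x,r\rangle s.$$

Then $\|u\|\le(1+\lambda'L)\|x\|$. Using $\langle x,e\rangle\ge\|x\|\sin\psi$ and the definition of $\delta$, we get

$$\langle u,s\rangle=\frac{\cos(\chi'-\psi)\langle x,v\rangle-\sin(\chi'-\psi)\langle x,e\rangle}{\cos\chi'}\le-\frac{\delta\|x\|}{\cos\chi'}\le-\frac\delta2(1+\lambda'L)\|x\|.$$

Let $h=\|y-s\|$. By (4),

$$\begin{aligned}\langle x-\lambda'A_v(x),y\rangle&=\langle u,y\rangle-\lambda'\big(M-L\langle x,s\rangle\big)\langle y,r\rangle\\&\le(1+\lambda'L)\|x\|\Big(h-\frac\delta2\Big)-\lambda'\mu h^2.\end{aligned}$$

The last expression is nonpositive if $h\le\delta/2$. If $h>\delta/2$, then (3) gives $\lambda'\mu h\ge1+\lambda'L$, and it is again nonpositive because $\|x\|\le1$. ∎

**Theorem 4.3.** *Let $\lambda,c_1,c_2,\mu,\epsilon>0$. There are $\delta,\epsilon'>0$, depending only on $\sigma$ and $\epsilon$, with the following property. If $\dim H\ge m+1\ge3$, there are a bounded closed convex set $C\subset H$, a point $x_0\in C$, and a family of affine monotone variational inequalities on $C$ satisfying (A1)–(A4) and (EB), such that the following hold.*

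*For every diagonal method with $N$ calls and steps at least $\lambda$, there is a problem in the family on which, with probability at least*

$$1-(N+1)\exp(-m\delta^2/2),$$

*the output satisfies both of these statements:*

1. *$\|\hat x-x^\dagger\|\ge(\sigma/\rho-\epsilon)\,d$;*
2. *either $\|\hat x-x_0\|>(\rho-\epsilon)\,d$ or $\operatorname{dist}(\hat x,\Omega)\ge\epsilon'$.*

*On every problem in the family, one extragradient iteration gives the nearest solution exactly:*

$$\Phi_\lambda(T_\lambda(x_0),x_0)=x^\dagger.$$

*Proof.* As $\psi\uparrow\chi$, we have $\delta\to0$, $\sin\psi\to\sigma/\rho$ and $\cos\psi\to1/\rho$. Choose $\psi$ so that

$$\sin\psi-\frac{\delta}{\cos\psi}\ge\frac\sigma\rho-\epsilon,\qquad(\rho-\epsilon)\cos\psi<1.$$

Increase $\mu$ if necessary so that (3) holds, which only strengthens (EB). Take the family $f_v$, with $v$ uniform on the unit sphere of an $m$-dimensional subspace of $e^\perp$.

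Fix the random seed of the method and answer every call by $0$. This produces $N$ query points and an output $\hat x$, all independent of $v$. By Lemma 3.2, with the stated probability all $N+1$ points satisfy $\langle x,v\rangle\le\delta\|x\|$. On this event, Lemma 4.2 and induction on the calls show that the true run on $f_v$ is the run just described. Hence

$$\|\hat x-x^\dagger\|\ge\langle x^\dagger-\hat x,v\rangle\ge\sin\psi\cos\psi-\delta,$$

which gives (i), as $d=\cos\psi$.

Suppose that $\|\hat x-x_0\|\le(\rho-\epsilon)d$. Then $\|\hat x\|\ge1-(\rho-\epsilon)\cos\psi$. Since $r\perp\Omega$ and $\delta\le\frac12\cos\psi$,

$$\operatorname{dist}(\hat x,\Omega)\ge\langle\hat x,r\rangle\ge\sin\psi\,(\cos\psi-\delta)\|\hat x\|\ge\tfrac12\sin\psi\cos\psi\,\big(1-(\rho-\epsilon)\cos\psi\big)=:\epsilon'.$$

This gives (ii). Averaging over the seed yields one $v$ for which the probability bound holds.

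Finally, $T_\lambda(x_0)=0$ by Lemma 4.2, and

$$x_0-\lambda A_v(0)=x^\dagger-(\lambda M-\cos\psi)\,r.$$

Here $\lambda M\ge\cos\psi$ by (3), and $-r$ is normal to $C$ at $x^\dagger$ by (4). So the projection of this point onto $C$ is $x^\dagger$. ∎

**Remark 1.** In the second alternative of (ii), inequality (5) also gives $\lambda f_v(0,\hat x)\ge(\epsilon')^2$. Thus $\hat x$ fails the test $f(z,\hat x)\le0$ of Lemma 3.1 by a margin independent of the dimension.

## 5. Convergence analysis

In this section $f$ is monotone and satisfies (A1), (A2) and (A4). We do not need (A3), and $C$ may be unbounded. We assume $\lambda(c_1-c_2)<1$ and put $b=2\lambda c_2$. This assumption is equivalent to $\rho<1+b$. We can therefore choose $\beta\in(0,b)$ and $\gamma\in(0,1/4]$ such that

$$\theta:=\frac{1+\beta\tau/(1-\tau)}{1+\beta}<\frac1\rho. \tag{6}$$

**Algorithm 1.**

**Initialization.** Choose $x_0\in C$ and $N\ge1$. Set $\alpha=\dfrac{b-\beta}{1+b}N^{-\gamma/2}$.

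**Step 1.** For $n=1,\dots,N$, compute

$$t_n=x_0+\sum_{k=1}^{n-1}\omega_k(u_{n-k}-x_0),\qquad x_n=\alpha x_0+(1-\alpha)t_n,$$

$$y_n=T_\lambda(x_n),\qquad u_n=\frac{y_n+\beta t_n}{1+\beta}.$$

**Step 2.** Compute $\bar y_N=\frac1N\sum_{n=1}^Ny_n$ and $\hat x_N=x_0+\rho^{-2}(\bar y_N-x_0)$.

All these points lie in $C$ by convexity, so this is a diagonal method with $N$ calls. The point $\bar y_N$ is an approximate solution, and $\hat x_N$ is the estimate of $x^\dagger$.

**Lemma 5.1.** *Let $x,z\in C$, $y=T_\lambda(x)$ and $p=(y+bz)/(1+b)$. Then*

$$\|x-y\|^2\le\rho^2\|x-p\|^2+2\lambda b\,f(p,z), \tag{7}$$

$$\lambda f(z,y)\le(1+\lambda c_1+\lambda c_2)\,\|x-y\|\,\big(\|x-y\|+\|z-y\|\big). \tag{8}$$

*Proof.* By (2), the convex function $\lambda f(x,\cdot)-\langle x-y,\cdot\rangle$ is minimized over $C$ at $y$. It is therefore nondecreasing along the segment from $y$ to $z$. Together with (A2), this gives

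$$\langle x-y,z-p\rangle\le\lambda f(x,z)-\lambda f(x,p)\le\lambda f(p,z)+\lambda c_1\|x-p\|^2+\lambda c_2\|z-p\|^2.$$

Substitute $z-p=(p-y)/b$ and multiply by $2b$:

$$2\langle x-y,p-y\rangle\le2\lambda bf(p,z)+\sigma^2\|x-p\|^2+\|p-y\|^2.$$

The left side equals $\|x-y\|^2+\|p-y\|^2-\|x-p\|^2$, which proves (7).

Next, apply (2) at $y+t(z-y)$ with $0<t\le1$, and use (A2) and convexity. We obtain

$$-\lambda f(y,z)\le\|x-y\|\|z-y\|+\frac{\lambda c_1}{t}\|x-y\|^2+\lambda c_2t\|z-y\|^2.$$

Take $t=\|x-y\|/(\|x-y\|+\|z-y\|)$, or let $t\to0$ if $x=y$. Monotonicity then gives (8). ∎

Write $\mathbf x=(x_n)_{n=1}^N$, and define $\mathbf y,\mathbf u$ likewise. Let $\mathbf a=(x^\dagger,\dots,x^\dagger)$, and put

$$E=(I+\beta R)^{-1},\qquad\mathbf p=\mathbf a+(1-\alpha)E(\mathbf y-\mathbf a).$$

The next lemma is the central estimate.

**Lemma 5.2.** $|\mathbf x-\mathbf y|\le\rho\,|\mathbf x-\mathbf p|$.

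*Proof.* The matrix $Q=I-R=\frac12(B+B^T)$ is symmetric and entrywise nonnegative, with row sums at most $1$. The same is true of

$$E=\sum_{j\ge0}\beta^j(1+\beta)^{-j-1}Q^j.$$

Hence each $p_n$ is a convex combination of $y_1,\dots,y_N$ and $x^\dagger$, and lies in $C$.

Put $\mathbf z=\mathbf p+(\mathbf p-\mathbf y)/b$, so that $p_n=(y_n+bz_n)/(1+b)$. From the definition of $\mathbf p$,

$$\mathbf z-\mathbf a=\Lambda(\mathbf p-\mathbf a),\qquad\Lambda=\frac{\big(b-\beta-\alpha(1+b)\big)I+\beta Q}{b(1-\alpha)}.$$

Since $\alpha(1+b)\le b-\beta$, the matrix $\Lambda$ is also symmetric and nonnegative, with row sums at most $1$. So $z_n\in C$, and convexity gives

$$\sum_nf(p_n,z_n)\le\sum_{n,k}\Lambda_{nk}f(p_n,p_k)+\sum_n\Big(1-\sum_k\Lambda_{nk}\Big)f(p_n,x^\dagger)\le0.$$

The first sum on the right is nonpositive by symmetry and monotonicity, and the second by Lemma 3.1. Now sum (7) over $n$. ∎

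**Theorem 5.3.** *Let $f$ be monotone and satisfy (A1), (A2) and (A4). Let $\Omega\ne\emptyset$ and $\lambda(c_1-c_2)<1$. There is a constant $\kappa$, depending only on $\lambda c_1,\lambda c_2,\beta,\gamma$, such that the outputs of Algorithm 1 have the following properties.*

1. *$\|\bar y_N-x_0\|\le(\rho+\kappa N^{-\gamma/2})\,d$.*
2. *$\lambda f(z,\bar y_N)\le\kappa N^{-\gamma/2}\,d\,(d+\|z-x_0\|)$ for all $z\in C$.*
3. *Every weak cluster point of $\{\bar y_N\}$ lies in $\Omega$, and $\limsup_N\|\hat x_N-x^\dagger\|\le(\sigma/\rho)\,d$.*
4. *If (EB) holds, then*

$$\operatorname{dist}(\bar y_N,\Omega)\le\frac{\kappa N^{-\gamma/4}}{\sqrt{\lambda\mu}}\,d,\qquad\|\hat x_N-x^\dagger\|\le\Big(\frac\sigma\rho+\kappa\Big(1+\frac1{\sqrt{\lambda\mu}}\Big)N^{-\gamma/4}\Big)d.$$

*Proof.* Translate so that $x_0=0$; then $|\mathbf a|=d$. All implied constants depend only on $\lambda c_1,\lambda c_2,\beta,\gamma$. Put $\eta=\sqrt2N^{-\gamma}$, and note that $\eta=O(\alpha^2)$.

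(i) Step 1 reads

$$\mathbf x=(1-\alpha)(I-G)\mathbf u,\qquad\mathbf y=(I+\beta G)\mathbf u.$$

By Lemma 3.3(i), $|\mathbf u|\le|\mathbf y|$ and $\langle\mathbf y,G\mathbf u\rangle\ge0$. Put

$$W=|\mathbf y-\mathbf x|,\qquad Y=(1-\alpha)(1+\beta)|G\mathbf u|.$$

Since $\mathbf y-\mathbf x=\alpha\mathbf y+(1-\alpha)(1+\beta)G\mathbf u$, we have

$$\alpha^2|\mathbf y|^2+Y^2\le W^2. \tag{9}$$

The identities $E(I+\beta G)=I+\beta EJ$ and $I-E=\beta ER$ give

$$\mathbf p-\mathbf x=\alpha\mathbf a+\mathbf g+\mathbf h,$$

where

$$\mathbf g=(1-\alpha)(G+\beta EJ)\mathbf u,\qquad\mathbf h=(1-\alpha)\beta ER\mathbf a.$$

By Lemma 3.3 and $\|E\|\le1$,

$$|\mathbf g|\le\theta Y,\qquad|\mathbf h|\le\beta\eta d. \tag{10}$$

Moreover, $|JE\mathbf a|\le|RE\mathbf a|=|ER\mathbf a|\le\eta d$. Therefore

$$|\langle\mathbf a,\mathbf g\rangle|\le\big|\langle G^T\mathbf a-\beta JE\mathbf a,\mathbf u\rangle\big|\le(1+\beta)\,\eta d\,|\mathbf y|. \tag{11}$$

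Lemma 5.2, (9) and (10) yield $W\le\rho(\alpha d+\beta\eta d+\theta W)$. Since $\rho\theta<1$, it follows that

$$W=O(\alpha d),\qquad Y=O(\alpha d),\qquad|\mathbf y|=O(d). \tag{12}$$

Expand $|\alpha\mathbf a+\mathbf g+\mathbf h|^2$. By (10)–(12), the cross terms and $|\mathbf h|^2$ are $O(\alpha^3d^2)$. Thus (9) and Lemma 5.2 give

$$\alpha^2|\mathbf y|^2+Y^2\le\rho^2\alpha^2d^2+\rho^2\theta^2Y^2+O(\alpha^3d^2).$$

Using $\rho\theta<1$ again, we obtain $\|\bar y_N\|^2\le|\mathbf y|^2\le(\rho^2+O(\alpha))d^2$.

(ii) By convexity, (8) and the Cauchy–Schwarz inequality,

$$\lambda f(z,\bar y_N)\le(1+\lambda c_1+\lambda c_2)\,W\,(W+|\mathbf y|+\|z\|).$$

The claim follows from (12).

(iii) By (i), the sequence $\{\bar y_N\}$ is bounded. By (ii), weak lower semicontinuity and Lemma 3.1, its weak cluster points lie in $\Omega$. Every $z\in\Omega$ satisfies $\langle z,x^\dagger\rangle\ge d^2$, so $\liminf_N\langle\bar y_N,x^\dagger\rangle\ge d^2$. Also, by (i),

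$$\begin{aligned}\|\hat x_N-x^\dagger\|^2&=\rho^{-4}\|\bar y_N\|^2-2\rho^{-2}\langle\bar y_N,x^\dagger\rangle+d^2\\&\le\Big(\frac{\sigma^2}{\rho^2}+O(\alpha)\Big)d^2+\frac2{\rho^2}\big(d^2-\langle\bar y_N,x^\dagger\rangle\big).\end{aligned} \tag{13}$$

Taking the upper limit proves (iii).

(iv) Take $z=P_\Omega\bar y_N$ in (ii). Since $P_\Omega$ is nonexpansive and $P_\Omega0=x^\dagger$, we have $\|z\|\le d+\|\bar y_N\|=O(d)$. Hence (EB) gives

$$\lambda\mu\operatorname{dist}(\bar y_N,\Omega)^2=O(\alpha d^2),$$

which is the first estimate. For the second, insert $d^2-\langle\bar y_N,x^\dagger\rangle\le d\operatorname{dist}(\bar y_N,\Omega)$ into (13) and take square roots. ∎

**Remark 2.** In the range $\lambda(c_1+c_2)<1/2$ of [7], one may take $\gamma=1/5$ and $\beta$ close to $b$. Indeed, $\tau/(1-\tau)<1/2$ and $\rho^2<1+b-b^2$, while $(1+b-b^2)(1+b/2)^2\le(1+b)^2$.

## 6. Applications

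### 6.1. The optimal relative error

Fix $\lambda,c_1,c_2,\mu>0$. Consider all monotone problems, in all dimensions, that satisfy (A1)–(A4) and (EB) and have $d>0$. Let $\mathcal E_N$ be the infimum, over diagonal methods with $N$ calls and steps at least $\lambda$, of the worst expected value of $\|\hat x-x^\dagger\|/d$.

**Corollary 6.1.** *For all $\lambda>0$ and all $N$, $\mathcal E_N\ge\sigma/\rho$. If $\lambda(c_1-c_2)<1$, then*

$$\lim_{N\to\infty}\mathcal E_N=\frac{2\lambda\sqrt{c_1c_2}}{\sqrt{1+4\lambda^2c_1c_2}}.$$

*Proof.* In Theorem 4.3(i), let $m\to\infty$ and then $\epsilon\to0$. The upper bound is Theorem 5.3(iv). ∎

In the same way, Theorem 4.3(ii) and Theorem 5.3(i), (iv) identify $\rho$ as the best dimension-free factor for the distance from $x_0$ to an arbitrarily accurate solution.

The experiments in [7] use $c_1=c_2$ and $\lambda=1/(5c_1)$. With these parameters, merging the two points leaves a worst-case relative error of $2/\sqrt{29}\approx0.37$, for any number of calls fixed independently of the dimension.

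### 6.2. Halpern, viscosity and hybrid schemes

For the usual iterative schemes, the obstruction already appears in the plane. Take $H=\mathbb R^2$ in Section 4. Consider a scheme that builds its points from $x_0$ by the following operations:

- linear combinations;
- the maps $T_{\lambda'}$ with $\lambda'\ge\lambda$, applied at points of $C$;
- projections onto $C$, onto half-spaces whose normals are vectors already built, or onto intersections of these sets.

All its points lie on the line $\mathbb Re$. Indeed, $T_{\lambda'}$ vanishes on $C\cap\mathbb Re$ by Lemma 4.2, and all the sets are symmetric about that line. Every iterate is therefore at distance at least $d\sin\psi$ from $x^\dagger$. No choice of anchoring weights, inertial terms or such cuts makes the scheme converge to $x^\dagger$.

### 6.3. Methods that also evaluate the bifunction

Linesearch rules use values $f(x,y)$. For deterministic methods, these do not remove the obstruction. If $x,y\perp v$, then

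$$f_v(x,y)=M\cos\psi\,\langle y-x,e\rangle,$$

which does not depend on $v$.

Suppose that a deterministic method makes $N$ calls, each a diagonal program with step at least $\lambda$ or a value of $f$. Suppose also that $\dim H\ge2N+3$. Answer the programs by $0$ and the values by the formula above. Then choose $v$ orthogonal to $e$, to all query points and to the output. These answers are correct for $f_v$, and the error is at least $d\sin\psi$, where $\psi$ may be arbitrarily close to $\arctan\sigma$.

## 7. Concluding remarks

The extrapolation step can be removed from the hybrid extragradient method, but it cannot replace the other program. With steps at least $\lambda$, feasible diagonal programs leave a worst-case relative error of at least $\sigma/\sqrt{1+\sigma^2}$ in high dimension. For monotone bifunctions with $\lambda(c_1-c_2)<1$, this is the exact limit.

The lower bound applies to the full pseudomonotone class of [7], but we have proved its sharpness only for monotone bifunctions. It does not cover methods that receive subgradients of $f(x,\cdot)$ or evaluate an extension of $f$ outside $C$. We have not optimized the rate of Algorithm 1, and we do not claim that its outputs converge in norm.
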